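# The spectral gap and the worst-case error of Conjugate Gradients for saddle point systems in a non-standard inner product

Claude

*Autonomous unpublished manuscript*

**Abstract**

The indefinite preconditioner of Schöberl and Zulehner allows a saddle point system to be solved by Conjugate Gradients in a non-standard inner product. The usual convergence bound ignores the distance $\gamma$ from the preconditioned spectrum to the point 1, but it is stated in a norm that degenerates as $\gamma\to0$. In exact arithmetic, for fixed spectral equivalence constants and $\gamma\le c/k$, we determine up to powers of $k$ the worst-case error after $k$ steps in the natural block diagonal norm. Beyond an explicit threshold on the constants, this error can grow by a fractional power of $1/\gamma$, which we compute. Up to subexponential factors, the lower bound holds for every symmetrizing inner product that is bounded, is continuous in the data and respects direct sums. The results extend to the Bramble–Pasciak method under analogous hypotheses.

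**Contents**

1. Introduction
2. CG and the natural norm
3. Sharp error estimates
4. The convergence factors
5. Examples

## 1 Introduction

Mixed finite element methods and equality constrained minimization lead to systems

$$
\mathcal Kz=b,\qquad \mathcal K=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\tag{1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric, positive semidefinite and definite on $\ker B$, and $B\in\mathbb R^{m\times n}$ has rank $m$, $1\le m\le n$; see Benzi et al. [2]. Bramble and Pasciak [3] and Schöberl and Zulehner [10] gave preconditioners with which (1) can be solved by Conjugate Gradients (CG) in a suitable inner product. For the second preconditioner, Tani and Simoncini [12] showed that the spectrum lies in two intervals, one on each side of 1. They estimated the gap between them and asked how it affects convergence.

A wide gap can speed up the iteration. A narrow gap has an effect that the usual bound does not show, since the norm minimized by CG then becomes nearly singular. Ill conditioning of such inner products is a recognized difficulty; see Greif et al. [7]. The closest earlier analysis is that of Rozložník and Simoncini [8]. They observed that, with an exact constraint preconditioner, the full CG residual may fail to converge, depending on the values of the CG polynomials at 1. For a positive gap $\gamma$, equivalence of norms transfers the usual bound to the natural norm at the cost of a factor $1/\gamma$. We know of no earlier result that determines how much of this loss is real.

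In this paper we show that, for fixed spectral equivalence constants $\alpha,\beta$ and $\gamma\le c/k$, the worst-case relative error after $k$ steps is

$$
\inf_{0\le\theta\le1}\gamma^{-\theta}Q(\theta)^k
$$

up to powers of $k$. Here $Q$ is given by Green functions of two intervals. The usual convergence factor requires the full power $\theta=1$, and linear convergence independent of the gap holds exactly when $2\beta(1-\alpha)<1$. No other inner product in the class defined in Section 2 lowers the curve $Q$. All statements concern the CG iterates themselves, in exact arithmetic and without postprocessing.

## 2 CG and the natural norm

Fix $0<\alpha<1<\beta$. We call a problem *admissible* if it comes with symmetric positive definite (SPD) matrices $\hat A,\hat S$ such that

$$
A<\hat A,\qquad x^TAx\ge\alpha\,x^T\hat Ax\quad(x\in\ker B),\qquad \hat S<B\hat A^{-1}B^T\le\beta\hat S .\tag{2}
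$$

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha,\beta$. Set

$$
\widehat{\mathcal K}=\begin{bmatrix}\hat A&B^T\\B&B\hat A^{-1}B^T-\hat S\end{bmatrix},\qquad
\mathcal A=\widehat{\mathcal K}^{-1}\mathcal K,\qquad
\mathcal D=\widehat{\mathcal K}-\mathcal K,\qquad
\mathcal B=\mathcal D\mathcal A,
$$

and let $d_0=\sqrt{1-1/\beta}$. The first part of the next statement is due to Schöberl and Zulehner [10], and the second to Tani and Simoncini [12, Proposition 2].

**Theorem 1** *For an admissible problem, $\mathcal D$ and $\mathcal B$ are SPD, and the eigenvalues of $\mathcal A$ are at most $\lambda_+:=\beta(1+d_0)=1/(1-d_0)$. Of these eigenvalues, $n$ lie in $(0,1)$ and $m$ exceed 1.*

The *gap* of the problem is the distance from 1 to the spectrum of $\mathcal A$. The matrix $\mathcal A$ is self-adjoint with respect to both $\mathcal D$ and $\mathcal B$. The error after $k\ge1$ steps of CG is $e_k=p(\mathcal A)e_0$, where $p$ minimizes $\|p(\mathcal A)e_0\|_{\mathcal B}$ subject to $\deg p\le k$ and $p(0)=1$.

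We measure errors in the *natural norm*

$$
\|[x;y]\|^2=x^T\hat Ax+y^T\hat Sy,
$$

in which (2) makes (1) uniformly well posed. Our object of study is

$$
W_k(\gamma)=\sup\frac{\|e_k\|}{\|e_0\|},\qquad 0<\gamma<1,
$$

where the supremum is over all $e_0\neq0$ and all admissible problems, of any size, with gap at least $\gamma$. After a block diagonal congruence we assume that $\hat A=I$ and $\hat S=I$, so that the natural norm is Euclidean.

We also allow other inner products. An *inner product rule* assigns to each admissible pair $(A,B)$ an SPD matrix $\mathcal H$, with $\mathcal H\mathcal A$ symmetric, in such a way that

- $\|\mathcal H\|$ is bounded over all admissible problems;
- $\mathcal H$ is continuous in $(A,B)$ for each size;
- a direct sum of problems receives the direct sum of their matrices.

The three conditions hold whenever the blocks of $\mathcal H$ are fixed polynomials in $A,B,B^T$. Examples are $\mathcal B$ and the matrix $\mathcal D\mathcal A^2$ of the minimal residual method. We write $W_k^{\mathcal H}(\gamma)$ for the worst-case ratio when $p$ minimizes $\|p(\mathcal A)e_0\|_{\mathcal H}$.

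## 3 Sharp error estimates

We first need the exact spectral interval. Let $\lambda_-\in(0,\alpha)$ be the smaller root of

$$
\lambda^2-\beta(1+\alpha)\lambda+\alpha\beta=0,\tag{3}
$$

and put $J=[\lambda_-,\lambda_+]$. The other root of (3) exceeds 1.

**Lemma 2** *For an admissible problem with gap at least $\gamma$, the spectrum of $\mathcal A$ lies in $J$, and for all $v$,*

$$
\|(I-\mathcal A)v\|\le C\|v\|_{\mathcal B},\qquad c\gamma\|v\|\le\|v\|_{\mathcal B}\le C\|v\|.\tag{4}
$$

**Proof:** The eigenvalue equations read

$$
(\lambda I-A)x=(1-\lambda)B^Ty,\qquad(1-\lambda)Bx=\lambda(BB^T-I)y.\tag{5}
$$

Let $0<\lambda<1$; then $x\ne0$. If $P$ is the orthogonal projector onto $\ker B$, we have $B^T(BB^T-I)^{-1}B\ge\frac{\beta}{\beta-1}(I-P)$. Eliminating $y$ gives $x^TGx\ge(1-\lambda)x^TZ^{-1}x$, where

$$
G=I-A,\qquad Z=\omega I+(1-\omega)P,\qquad\omega=\frac{(\beta-1)\lambda}{\beta-\lambda}\in(0,1).
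$$

Hence

$$
1-\lambda\le\|G^{1/2}ZG^{1/2}\|\le\omega\|G\|+(1-\omega)\|PGP\|\le1-\alpha(1-\omega).
$$

This says that $\lambda(\beta-\lambda)\ge\alpha\beta(1-\lambda)$, so $\lambda\ge\lambda_-$.

The $\mathcal B$- and $\mathcal D$-norms are therefore uniformly equivalent. Moreover, $\|\mathcal D\|\le\beta$ and

$$
I-\mathcal A=\widehat{\mathcal K}^{-1}\mathcal D=\begin{bmatrix}I-B^TB&B^T\\B&-I\end{bmatrix}\mathcal D .
$$

This proves the first and last inequalities in (4). Applying the first to $(I-\mathcal A)^{-1}v$ proves the remaining one. ♠

The classical estimate for CG now reads

$$
\|e_k\|_{\mathcal B}\le2q^k\|e_0\|_{\mathcal B},\qquad q=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}},\tag{6}
$$

and (4) gives $W_k(\gamma)\le C\gamma^{-1}q^k$. Our lower bounds will be assembled from the following small problems.

**Lemma 3** *Each $\lambda\in J\setminus\{\lambda_-,1\}$ is an eigenvalue of an admissible problem $\Pi_\lambda$ of order at most three, with the following properties.*

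1. *The gap of $\Pi_\lambda$ is at least $c\min\{|\lambda-1|,\lambda-\lambda_-\}$.*
2. *When $\lambda$ ranges over a compact subset of $J\setminus\{\lambda_-,1\}$, the $\Pi_\lambda$ stay in a compact set of admissible problems.*
3. *For $\gamma\le c$, the problem $\Pi_{1-\gamma}$ has gap $\gamma$. It has unit eigenvectors $v,v'$, belonging to $1-\gamma$ and to a different eigenvalue, with $\|v-v'\|\le C\gamma$.*

**Proof:** For $0<d\le d_0$, take $n=m=1$, $A=0$ and $B=(1-d^2)^{-1/2}$. By (5), the eigenvalues are $1/(1\pm d)$, with eigenvectors $[\pm dB;1]$. The gap is $d/(1+d)$. The choice $d=|1-\lambda|/\lambda$ covers all $\lambda\ge1/(1+d_0)$ and proves property 3.

For $\lambda_-<\lambda\le1/(1+d_0)$, put

$$
t=\frac{d_0^2\lambda^2}{(1-\lambda)^2}\le1,\qquad a=1-\tfrac12\min\{\lambda-\lambda_-,1-\lambda\},\qquad\alpha'=\lambda+t(a-\lambda)\le a,
$$

and take

$$
A=\operatorname{diag}(a,0),\qquad B=\sqrt{\beta/a}\,\bigl[\sqrt{a-\alpha'},\ \sqrt{\alpha'}\bigr].
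$$

Then $BB^T=\beta$, and the Rayleigh quotient of $A$ on $\ker B$ is $\alpha'$. The function $\lambda+d_0^2\lambda^2/(1-\lambda)$ equals $\alpha$ at $\lambda_-$ and has derivative at least 1. Thus $\alpha'\ge\alpha+(\lambda-\lambda_-)-t(1-a)\ge\alpha$, and the problem is admissible.

Since $B(\lambda I-A)^{-1}B^T=\beta t/\lambda$, equations (5) have a solution with $y=1$. Finally, $(I-\mathcal A)^{-1}=\mathcal D^{-1}\widehat{\mathcal K}$ with $\mathcal D=\operatorname{diag}(1-a,1,\beta-1)$, so the gap is at least $c(1-a)$. Both constructions are continuous in $\lambda$, which gives property 2. ♠

We can now define the convergence factors. For a probability measure $\pi$ on $J$, let

$$
U^\pi(\zeta)=\int\log|\zeta-t|\,d\pi(t),\qquad V^\pi(\lambda)=U^\pi(\lambda)-\log\lambda,\qquad M(\pi)=\sup_JV^\pi .
$$

The supremum equals the essential supremum for Lebesgue measure. Indeed, suppose $U^\pi(\lambda)>-\infty$. The mean of $\log|\cdot-t|$ over an interval containing $\lambda$ is at least $\log|\lambda-t|-3$, and it tends to $\log|\lambda-t|$ as the interval shrinks. By Fatou's lemma, the means of $V^\pi$ have lower limit at least $V^\pi(\lambda)$.

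With $\delta_1$ the unit mass at 1, and $\sigma$ ranging over probability measures on $J$, we set

$$
\log Q(\theta)=\inf_\sigma M\bigl((1-\theta)\delta_1+\theta\sigma\bigr),\qquad
\Omega_k(\gamma)=\inf_{0\le\theta\le1}\gamma^{-\theta}Q(\theta)^k.\tag{7}
$$

The function $Q$ is nonincreasing, since $\sigma$ may have an atom at 1. It is bounded away from zero, since the mean of $V^\pi$ over $J$ is bounded below uniformly in $\pi$. We evaluate it in Section 4.

**Proposition 4** *For all $k\ge1$ and $0<\gamma<1$, we have $W_k(\gamma)\le Ck^3\,\Omega_k(\gamma)$.*

**Proof:** Assume $\|e_0\|=1$ and $e_k\neq0$. Define a positive measure $\mu$ on the spectrum by $\int f\,d\mu=e_0^T\mathcal B\mathcal Af(\mathcal A)e_0$. Its mass is at most $C$, and the $L^2(\mu)$-norm $\|f\|_\mu$ is uniformly equivalent to $\|f(\mathcal A)e_0\|_{\mathcal B}$. The CG polynomial $p$ is $\mu$-orthogonal to all polynomials of degree less than $k$. Hence $p(\lambda)=\prod_{j=1}^k(1-\lambda/r_j)$ with $r_j\in J$.

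We begin with a standard argument for orthogonal polynomials; cf. [11, Chapter 1]. Let $\zeta=t+\mathrm ih$, with $t\in J$ and $0<h\le1$. Orthogonality to $(p(\lambda)-p(\zeta))/(\lambda-\zeta)$ gives

$$
\int\frac{p(\lambda)^2}{\lambda-\zeta}\,d\mu=p(\zeta)\int\frac{p(\lambda)}{\lambda-\zeta}\,d\mu .
$$

Taking the imaginary part on the left and using the Cauchy–Schwarz inequality on the right, we obtain

$$
\Bigl\|\frac{p}{\lambda-\zeta}\Bigr\|_\mu\le\frac Ch|p(\zeta)|.\tag{8}
$$

Together with (4), this yields

$$
\|e_k\|\le\frac{C}{\gamma h}|p(t+\mathrm ih)|\qquad\text{for every }t\in J.\tag{9}
$$

At $t=1$ the factor $1/\gamma$ can be removed. Let $\zeta=1+\mathrm ih$ and $f(\lambda)=(p(\lambda)-p(1))/(\lambda-1)$. Then $e_k=p(1)e_0+(\mathcal A-I)f(\mathcal A)e_0$ and $|p(1)|\le|p(\zeta)|$. By (4),

$$
\|e_k\|\le|p(\zeta)|+C\|f\|_\mu .
$$

If $|\lambda-1|\le h/k$, then $|\lambda-r_j|\le(1+1/k)|\zeta-r_j|$ for each $j$. Since $|\zeta-r_j|\ge h$, both $|p'|$ and $|f|$ are at most $Ck|p(\zeta)|/h$ on this segment. If $|\lambda-1|>h/k$, then

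$$
|f(\lambda)|\le(k+1)\frac{|p(\lambda)|}{|\lambda-\zeta|}+\frac kh|p(\zeta)|.
$$

Using (8), we conclude that

$$
\|e_k\|\le\frac{Ck}{h}|p(1+\mathrm ih)|.\tag{10}
$$

Let $\pi=(1-\theta)\delta_1+\theta\sigma$. Averaging the logarithm of (9) with weight $\theta\sigma$ and that of (10) with weight $1-\theta$ gives

$$
\log\|e_k\|\le\log\frac{Ck}{h\gamma^\theta}+\sum_{j=1}^k\bigl(U^\pi(r_j+\mathrm ih)-\log r_j\bigr).\tag{11}
$$

The function $F(\xi)=\int\log|1-t\xi|\,d\pi(t)$ is subharmonic, is at most $\log|\xi|+O(1)$ at infinity, and is at most $M(\pi)$ on $J'=[1/\lambda_+,1/\lambda_-]$. By the maximum principle, $F-M(\pi)$ is bounded above by the Green function of the complement of $J'$, and hence by $C\operatorname{dist}(\xi,J')^{1/2}$. Since $U^\pi(\zeta)=F(1/\zeta)+\log|\zeta|$, each summand in (11) is at most $M(\pi)+C\sqrt h$. We take $h=k^{-2}$ and then the infimum over $\sigma$ and $\theta$. ♠

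To reverse this estimate, we use the problem dual to (7) to choose the eigenvalues. Put $c_0=\frac14\min\{1-\lambda_-,\lambda_+-1\}$.

**Lemma 5** *Let $k\ge1$, $0<\eta\le1/2$, $0<\gamma\le c_0\eta$ and $\lambda_0=1-\gamma$. There are distinct $\lambda_1,\dots,\lambda_k\in J$, at distance at least $2c_0\eta$ from $\lambda_-$ and from 1, such that the Lagrange polynomials $\ell_j$ of $\lambda_0,\dots,\lambda_k$ satisfy*

$$
|\ell_0(0)|\le\frac{Ce^{Ck\eta}}{\Omega_k(\gamma)},\qquad
|\ell_j(0)|\le\frac{Ce^{Ck\eta}}{\eta\gamma\,\Omega_k(\gamma)}\quad(1\le j\le k).\tag{12}
$$

**Proof:** Write $\Omega=\Omega_k(\gamma)$. Let $X$ be the weak-* compact convex set of positive measures $\sigma$ on $J$ with mass $|\sigma|\le1$. Let $Y$ be the convex set of probability measures on $J$ with bounded density. With $\pi=\sigma+(1-|\sigma|)\delta_1$, define

$$
L(\sigma,\nu)=|\sigma|\log\frac1\gamma+k\int V^\pi d\nu
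=|\sigma|\log\frac1\gamma+k\Bigl(\int U^\nu d\pi-U^\nu(0)\Bigr).
$$

This function is affine in each variable. It is continuous in $\sigma$, because $U^\nu$ is continuous. Under these conditions the minimax theorem [5] gives $\sup_Y\min_XL=\min_X\sup_YL$. As $M(\pi)$ is an essential supremum,

$$
\sup_{\nu\in Y}L(\sigma,\nu)=|\sigma|\log(1/\gamma)+kM(\pi)\ge\log\Omega .
$$

Thus some $\nu\in Y$ satisfies $L(\sigma,\nu)\ge\log\Omega-1$ for all $\sigma\in X$. The choices $\sigma=0$ and $\sigma=\delta_t$ show that

$$
e^{k(U^\nu(1)-U^\nu(0))}\ge\Omega/e,\qquad e^{k(U^\nu(t)-U^\nu(0))}\ge\gamma\Omega/e\quad(t\in J).\tag{13}
$$

Choose nodes $\lambda_-=t_0<\dots<t_k=\lambda_+$ that divide $J$ into cells of $\nu$-mass $1/k$. Given $t\in J$, let $t_j$ be a node nearest to $t$. Match each $t_i$ with $i>j$ to the cell on its left, and each $t_i$ with $i<j$ to the cell on its right. Every cell is then matched to a point of that cell farthest from $t$. This gives the first inequality in

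$$
\prod_{i\ne j}|t-t_i|\ge e^{kU^\nu(t)},\qquad
\prod_{i\ne j}t_i\le\frac{\lambda_+}{\lambda_-}\prod_{i<k}t_i\le\frac{\lambda_+}{\lambda_-}e^{kU^\nu(0)},
$$

and the last follows by comparing each cell with its left endpoint. Delete a node nearest to 1, and call the others $u_1,\dots,u_k$. Applying (13) at 1 and at each $u_j$, and discarding one bounded factor in the second case, we get

$$
\prod_i\frac{|1-u_i|}{u_i}\ge c\,\Omega,\qquad\prod_{i\ne j}\frac{|u_j-u_i|}{u_i}\ge c\gamma\Omega.\tag{14}
$$

Now shrink each of $[\lambda_-,1]$ and $[1,\lambda_+]$ about its midpoint by the factor $1-\eta$, and let $\lambda_i$ be the image of $u_i$. These points have the required distance from $\lambda_-$ and 1. For $i,j\ge1$ they satisfy

$$
\lambda_i\le(1+C\eta)u_i,\qquad|\lambda_i-\lambda_j|\ge(1-\eta)|u_i-u_j|,\qquad|\lambda_i-\lambda_0|\ge(1-\eta)|u_i-1|+c_0\eta .
$$

Since $1/|\ell_j(0)|=\prod_{0\le i\le k,\,i\ne j}|\lambda_j-\lambda_i|/\lambda_i$, the bounds (12) follow from (14). ♠

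**Theorem 6** *For all $k\ge1$ and $0<\gamma\le c/k$,*

$$
c\,k^{-7/2}\,\Omega_k(\gamma)\le W_k(\gamma)\le C\,k^3\,\Omega_k(\gamma).\tag{15}
$$

*For every inner product rule $\mathcal H$ and every $\varepsilon>0$, there is $c_\varepsilon>0$, depending also on $\alpha,\beta$ and the rule, such that*

$$
W_k^{\mathcal H}(\gamma)\ge c_\varepsilon e^{-\varepsilon k}\,\Omega_k(\gamma)\qquad(k\ge1,\ 0<\gamma\le c_\varepsilon).\tag{16}
$$

*Problems of order at most $3k+2$ suffice for both lower bounds.*

**Proof:** Let $0<\eta\le1/2$ and $\gamma\le c\eta$. Take the points of Lemma 5 and form the direct sum of $\Pi_{\lambda_0},\dots,\Pi_{\lambda_k}$. This problem is admissible, and its gap is $\gamma$ if $c$ is small enough. Let $v_j$ be a unit eigenvector for $\lambda_j$ in the $j$th summand, and put $w_j=\|v_j\|_{\mathcal H}$. The $v_j$ are orthogonal in both inner products.

The eigenvectors $v=v_0$ and $v'$ of Lemma 3 are $\mathcal H$-orthogonal, since their eigenvalues differ. Therefore

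$$
w_0\le\|v-v'\|_{\mathcal H}\le C_{\mathcal H}\,\gamma,
$$

with a constant depending on the rule. For $j\ge1$, compactness and continuity give $w_j\ge w(\eta)>0$, independently of $k$ and $\gamma$. When $\mathcal H=\mathcal B$, Lemma 3 and (4) allow us to take $w(\eta)=c\eta$.

As in Greenbaum's construction of worst-case vectors [6], we use Lagrange weights:

$$
e_0=\sum_{j=0}^k\frac{\ell_j(0)}{w_j}\,v_j .
$$

Step $k$ minimizes $\sum_j(\ell_j(0)p(\lambda_j))^2$ subject to $\sum_j\ell_j(0)p(\lambda_j)=1$. At the minimum, every product $\ell_j(0)p(\lambda_j)$ equals $1/(k+1)$. Thus $e_k=(k+1)^{-1}\sum_jv_j/w_j$, and (12) gives

$$
\frac{\|e_k\|}{\|e_0\|}\ge(k+1)^{-3/2}\min_{0\le j\le k}\frac{w_j}{w_0|\ell_j(0)|}
\ge c_{\mathcal H}\,k^{-3/2}e^{-Ck\eta}\min\{1,\eta\,w(\eta)\}\,\Omega_k(\gamma).
$$

Fixing $\eta$ with $C\eta\le\varepsilon/2$ proves (16). For $\mathcal H=\mathcal B$, the choice $\eta=1/(2k)$ proves the lower bound in (15). The upper bound is Proposition 4. ♠

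We have not tried to optimize the powers of $k$. In the remaining range $\gamma>c/k$, the natural norm and the $\mathcal B$-norm agree up to a factor $Ck$ by (4), so the usual eigenvalue analysis applies up to that factor.

The theorem can also be stated in terms of the quantities

$$
a=\lambda_{\max}(\hat A^{-1}A),\qquad s=\lambda_{\max}\bigl((B\hat A^{-1}B^T)^{-1}\hat S\bigr)
$$

of [12]. It remains true if the condition "gap at least $\gamma$" is replaced by $\max\{a,s\}\le1-\gamma^2$. This condition gives $\mathcal D\ge\gamma^2I$, and hence (4), and it holds for the problems constructed above when $c$ is small enough.

The lower bounds are a property of the minimizing iterates, not of the Krylov subspace. For instance, (4) and (6) bound the error $(I-\mathcal A)e_k$ after an additional Richardson step by $Cq^k\|e_0\|$.

## 4 The convergence factors

For a finite union $E$ of nondegenerate compact intervals, let $\omega_E$ be its equilibrium measure, and let $g_E=U^{\omega_E}-\log\operatorname{cap}E$ be the Green function with pole at infinity. It vanishes on $E$ and is positive elsewhere. Let $\mathcal E$ be the family of sets

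$$
[\lambda_-,l]\cup[r,\lambda_+],\qquad\lambda_-<l<1<r<\lambda_+,
$$

where either one of the two intervals may be omitted.

Formula (17) below is an instance of the Mhaskar–Saff functional [9, Section IV.1]. Potential theory is used in a different way for CG by Beckermann and Kuijlaars [1], and extremal sets with one gap also occur in the pointwise Remez problem [4].

**Proposition 7** *We have $Q(0)=\rho:=1/\lambda_--1$, $Q(1)=q$, and $Q(\theta)>q$ for $\theta<1$. For $0<\theta<1$,*

$$
\log Q(\theta)=\max_{E\in\mathcal E}\bigl[(1-\theta)g_E(1)-g_E(0)\bigr].\tag{17}
$$

*Moreover, with $\tau=1-\theta$ and $\chi=\sqrt{\lambda_-+(1-\lambda_-)\tau^2}$,*

$$
Q(\theta)\ge Q_1(\theta):=\frac{1-\chi}{1+\chi}\Bigl(\frac{\chi+\tau}{\chi-\tau}\Bigr)^{\tau},\tag{18}
$$

*and equality holds whenever $Q(\theta)\ge1$.*

**Proof:** By definition, $Q(0)=\max\{1/\lambda_--1,d_0\}$. This equals $\rho$, because the eigenvalue $1/(1+d_0)$ from Lemma 3 lies in $J$. For $\pi=(1-\theta)\delta_1+\theta\sigma$ and $E\in\mathcal E\cup\{J\}$, Fubini's theorem gives

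$$
M(\pi)\ge\int V^\pi d\omega_E=(1-\theta)g_E(1)+\theta\int g_E\,d\sigma-g_E(0).\tag{19}
$$

This proves the inequality $\ge$ in (17), for all $\theta\in[0,1]$. For $E=J$ it gives $Q(\theta)\ge q$. If $\sigma$ is the image of $\omega_{J'}$ under inversion, then $V^\sigma=-g_{J'}(0)=\log q$ on $J$. Hence $Q(1)=q$.

Let $0<\theta<1$. We use the following case of [9, Theorem I.1.3]. For a continuous weight $w\ge0$ on $J$, not identically zero, there is a probability measure $\sigma$ of finite logarithmic energy, with compact support $E\subset\{w>0\}$, such that $U^\sigma+\log w$ is at least some constant on $E$ and at most that constant on $J$ outside a set of capacity zero.

Take $w(\lambda)=(|1-\lambda|^{1-\theta}/\lambda)^{1/\theta}$, so that $V^\pi=\theta(U^\sigma+\log w)$. Sets of capacity zero are Lebesgue null, and therefore $V^\pi=M(\pi)$ on $E$. Also $1\notin E$, and $E$ has no isolated points because $\sigma$ has no atoms.

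Recall that $V^\pi(\lambda)=\int\log|1-t/\lambda|\,d\pi(t)$. On the closure of a bounded component of $\mathbb R\setminus E$ that does not contain 1, this function would be strictly concave in $1/\lambda$ and equal to $M(\pi)$ at both ends. That is impossible. If $\min E<1$, then $V^\pi(\lambda)>V^\pi(\min E)$ for $0<\lambda<\min E$, which forces $\min E=\lambda_-$. Similarly, $\max E>1$ forces $\max E=\lambda_+$.

Thus $E\in\mathcal E$. Equality holds in (19) with $\int g_E\,d\sigma=0$, which proves (17) and shows that $M(\pi)=\log Q(\theta)$. Since $\int V^\pi d\omega_J=\log q$ and $V^\pi\to-\infty$ at 1, we also obtain $Q(\theta)>q$.

For $E=[\lambda_-,l]$, we have $g_E(0)=2\operatorname{artanh}u$ and $g_E(1)=2\operatorname{artanh}v$, where

$$
u=\sqrt{\lambda_-/l},\qquad v=\sqrt{(1-l)/(1-\lambda_-)}.
$$

The derivative of $\tau g_E(1)-g_E(0)$ with respect to $l$ is $(u-\tau/v)/(l-\lambda_-)$. As $uv$ decreases from 1 to 0, the maximum occurs at $uv=\tau$. There $u=\chi$, and the value is $\log Q_1(\theta)$.

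Finally, if the optimal set found above contains $\lambda_+$, then $\log Q(\theta)=V^\pi(\lambda_+)<0$. So when $Q(\theta)\ge1$ that set has the form $[\lambda_-,l]$, and equality holds in (18). ♠

As a maximum of strictly decreasing functions of $\theta$, the function $Q_1$ is strictly decreasing on $(0,1)$. By (18) it is continuous, with limits $\rho$ and $(1-\sqrt{\lambda_-})/(1+\sqrt{\lambda_-})$. Evaluating (3) at $1/2$ shows that $\rho-1$ has the sign of $2\beta(1-\alpha)-1$. When this sign is positive, we let $\theta_*\in(0,1)$ be the unique solution of $Q_1(\theta_*)=1$.

**Corollary 8**

1. *Let $0\le\theta\le1$. The infimum of the numbers $R>0$ for which $W_k(\gamma)=O(\gamma^{-\theta}R^k)$, uniformly in $k$ and $\gamma$, is $Q(\theta)$.*
2. *CG converges linearly in the natural norm, uniformly over all admissible problems, if and only if $2\beta(1-\alpha)<1$.*
3. *If $2\beta(1-\alpha)>1$, then $\sup_kW_k(\gamma)=\gamma^{-\theta_*+o(1)}$ as $\gamma\to0$.*

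*No inner product rule gives a smaller infimum in the first statement or a smaller exponent in the third.*

**Proof:** By Proposition 4, every $R>Q(\theta)$ is allowed. Conversely, fix $E\in\mathcal E$ and put $\gamma_k=e^{-kg_E(1)}$. By (19),

$$
\Omega_k(\gamma_k)\ge e^{k(g_E(1)-g_E(0))}.\tag{20}
$$

Theorem 6 applies for large $k$ and forces $\log R\ge(1-\theta)g_E(1)-g_E(0)$. For $0<\theta<1$ we conclude by (17). For $\theta=0$ we let $E=[\lambda_-,l]$ shrink to $\lambda_-$, so that $g_E(1)-g_E(0)\to\log\rho$. For $\theta=1$ we instead take $\gamma=c/k$ and use $\Omega_k(\gamma)\ge q^k$. This proves the first statement, and the second is its case $\theta=0$.

If $\theta_*<\theta<1$, then $Q(\theta)<1$ by Proposition 7, so $\sup_kW_k(\gamma)=O(\gamma^{-\theta})$. For the lower bound, choose $E=[\lambda_-,l]$ attaining $Q_1(\theta_*)$. The right-hand side of (20) is then $\gamma_k^{-\theta_*}$. Given a small $\gamma$, take the largest $k$ with $\gamma_k\ge\gamma$. Then $k=O(\log(1/\gamma))$, $\gamma_k\le C\gamma$ and $W_k(\gamma)\ge W_k(\gamma_k)$, so (15) proves the third statement.

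For a general rule, we use (16) in the same arguments and let $\varepsilon\to0$. ♠

## 5 Examples

The numbers in this section are evaluations of the formulas above, not results of floating point runs of CG.

We first take $\alpha=2/3$ and $\beta=4/3$. These are the limiting constants for the optimal control problem of [10, Section 4] with exact block solves. Then $J=[(10-2\sqrt7)/9,\,2]$, and

$$
q\approx0.323,\qquad\rho=(1+\sqrt7)/4\approx0.911 .
$$

For the class with these constants, (6) predicts about 2 steps per digit in the $\mathcal B$-norm. The best rate in the natural norm that is independent of the gap corresponds to about 25 steps per digit. For weaker preconditioners the error can grow: the values $\lambda_-=1/4$, $1/10$ and $1/100$ give $\theta_*\approx0.26$, $0.53$ and $0.85$. The gaps reported in [12, Section 4] exceed $0.05$, so those experiments do not probe this regime.

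Growth does not require a special starting vector. Let $\alpha=1/10$, $\beta=4/3$ and $k\ge3$. Choose distinct $t_1,\dots,t_{k-2}\in[1/10,1/5]$ and, for small $\gamma$, set

$$
A=\operatorname{diag}(1-\gamma,t_1,\dots,t_{k-2},0),\qquad B=[0,\dots,0,\sqrt\beta\,].
$$

Besides $1-\gamma$, the matrix $\mathcal A$ has the $k$ eigenvalues $t_1,\dots,t_{k-2},2/3,2$. Let $p_*$ be the polynomial of degree $k$ with these zeros and $p_*(0)=1$. Fix any $e_0$ with nonzero components along all eigenvectors, which do not depend on $\gamma$. A Gaussian vector has this property almost surely.

As $\gamma\to0$, we have $\|e_k\|_{\mathcal B}\le\|p_*(\mathcal A)e_0\|_{\mathcal B}\to0$, so the CG polynomial tends to $p_*$. In the limit, the modulus of the first entry of the error is multiplied by $|p_*(1)|\ge4^{k-3}$, although the ratio of the extreme eigenvalues is at most 20.

Our last example is the Bramble–Pasciak method [3]. Here we call a problem admissible if

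$$
\hat A<A\le\beta\hat A,\qquad\alpha\hat S\le BA^{-1}B^T\le\hat S,\tag{21}
$$

and we set

$$
\mathcal A=\begin{bmatrix}\hat A&0\\B&-\hat S\end{bmatrix}^{-1}\mathcal K,\qquad\mathcal D=\operatorname{diag}(A-\hat A,\hat S).
$$

The matrix $\mathcal B=\mathcal D\mathcal A$ is again SPD [3, 7]. Spectral bounds of the kind needed below are known [13]; we include the short argument.

**Proposition 9** *Under (21), Theorem 6 and Corollary 8 hold for the Bramble–Pasciak method, with the same $J$ and $Q$.*

**Proof:** The block structure entered the proofs only through Lemmas 2 and 3, so it suffices to verify these. With $\hat A=I$ and $\hat S=I$,

$$
\mathcal A-I=\begin{bmatrix}I&B^T\\B&BB^T-I\end{bmatrix}\mathcal D,
$$

and both factors are uniformly bounded. This gives (4) once the spectrum is known to lie in $J$.

The eigenvalue equations are $(\lambda I-A)x=B^Ty$ and $\lambda y=(\lambda-1)Bx$. If $\lambda\notin[1,\beta]$, then $y\ne0$ and

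$$
\lambda\|y\|^2=y^TBA^{-1/2}\phi(A)A^{-1/2}B^Ty,\qquad\phi(t)=\frac{(\lambda-1)t}{\lambda-t}.
$$

For $0<\lambda<1$, the function $\phi$ is positive and decreasing on $[1,\beta]$. Thus $\lambda\ge\alpha\phi(\beta)$, which gives $\lambda\ge\lambda_-$. For $\lambda>\beta$ it is positive and increasing. Thus $\lambda\le\phi(\beta)$, which gives $\lambda\le\lambda_+$.

For Lemma 3, take scalars $A=w$ and $B=\sqrt{wt}$, with $1<w\le\beta$ and $\alpha\le t\le1$. The characteristic polynomial is $\lambda^2-w(1+t)\lambda+wt$. For $t=1$ and $w=1/(1-d^2)$, the eigenvalues are $1/(1\pm d)$, with eigenvectors $[1;\mp dB]$. This replaces the first family in Lemma 3. For $w=\beta$ and $t\in[\alpha,1]$, the smaller eigenvalue covers $[\lambda_-,1/(1+d_0)]$. These problems form a compact family without the eigenvalue 1, so they replace the second. ♠
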